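\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\lb}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Fixed weights in column subset selection]
{The logarithmic cost of fixed weights in column subset selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chr\'etien and Darses select columns from a matrix $X$ with $p$ unit columns one at a time, accepting any column whose potential is at most the average. The potential is a quadratic form with weights fixed in advance. They asked whether suitable weights reach the Bourgain--Tzafriri bound, of order $n=p/\|X\|^2$ columns. We show that the answer is no. For any weights, there is a tight frame on which the algorithm can produce linearly dependent columns within $(\pi/2+o(1))\,n/\log n$ steps. A logarithm is still lost if the potential is minimized exactly, starting from the first column and breaking ties by index. When $R\to\infty$ and $R\log R=o(n)$, we find the algorithm's best worst-case bounds on the extreme singular values after $R$ steps, with exact constants. For small deviations, we also characterize, up to absolute constants, the bounds it can guarantee on all singular values at once.
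\end{abstract}

\maketitle

{\bf keywords:} Column subset selection, Restricted Invertibility, greedy algorithms, lower bounds.

\section{Introduction}

Throughout, $X$ is a real matrix whose columns $x_1,\ldots,x_p$ are unit vectors, and $X_T$ is the submatrix formed by the columns with index in $T$. The symbols $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_{HS}$ stand for the euclidean, operator and Hilbert--Schmidt norms. The eigenvalues of a symmetric matrix $A$ are $\lb_1(A)\ge\lb_2(A)\ge\cdots$, and $\preceq$ is the semidefinite order. For an integer $n\ge1$, let $\M_n$ be the class of all such $X$ with $p/\|X\|^2\ge n$. It contains the \emph{tight frames} of $\R^n$, that is, the $X\in\R^{n\times p}$ with $XX^t=(p/n)I$.

Every $X\in\M_n$ has a well conditioned submatrix whose number of columns is proportional to $n$. The elementary algorithm of Chr\'etien and Darses \cite{CD} was designed to control each singular value of the submatrix, but its analysis stops at order $n/\log n$ columns. The algorithm depends on a function $u$ of two integer variables, and \cite[Section 3]{CD} asks whether a better $u$ removes the logarithm.

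We prove that no $u$ does, and we determine what the method can achieve. Our examples rest on two observations:
\begin{enumerate}
\item among $R$ weights of sum one, there is a rank $K$ whose weight is at most $1/(K\log R)$;
\item a suitable new column moves the eigenvalue of rank $K$ while paying only this weight, so that $K$ eigenvalues can be moved together by letting them occupy this rank in turn.
\end{enumerate}

\subsection{Historical background}
Bourgain and Tzafriri \cite{BT} proved that a square matrix of $\M_n$ has at least $cn$ columns whose Gram matrix has smallest eigenvalue at least $c$, for an absolute constant $c>0$. Spielman and Srivastava gave a constructive proof with explicit constants.

\begin{theo}[\cite{SS}]
If $X\in\M_n$ and $R\le n$, there is $T$ with $|T|=R$ and $\lb_{\min}(X_T^tX_T)\ge(1-\sqrt{R/n})^2$.
\end{theo}

This estimate is asymptotically sharp; see the introduction of \cite{MSS}. Building on work of Vershynin \cite{V}, Youssef obtained a two-sided statement.

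\begin{theo}[\cite{Y}]
If $X\in\M_n$ and $\e\in(0,1)$, there is $T$ with $|T|\ge\e^2n/9$ such that the singular values of $X_T$ lie in $[1-\e,1+\e]$.
\end{theo}

Both algorithms choose each column by averaging a quadratic form built from resolvents, hence from the current eigenvalues. In \cite{CD}, the weight of an eigenvector depends only on its rank and on the step. The resulting bound on the largest eigenvalue after $R$ steps is $1+O(\sqrt{R\log R/n})$, for $R\log R=O(n)$. Chr\'etien and Ho \cite{CH} later used exact minimization with equal weights.

Bad examples are known for several other greedy selection rules, for instance in low rank approximation \cite{A}, for the norm of the pseudoinverse \cite{KO} and for block volume pivoting \cite{HMS}. Each treats one specific rule. We know of no earlier lower bound covering all the potentials of \cite{CD}.

\subsection{Our contribution}
By \emph{weights} we mean numbers $w(k,r)>0$, $1\le k\le r$, with $\sum_kw(k,r)=1$ for each $r$. Given unit vectors $y_1,\ldots,y_r$, put $Y_r=[y_1\cdots y_r]$ and $\lb_{k,r}=\lb_k(Y_r^tY_r)$. Let $v_1,\ldots,v_r$ be corresponding orthonormal eigenvectors, computed from $Y_r$ by any fixed rule. The potential is
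\[
Q_r(x)=\sum_{k=1}^r w(k,r)\,(v_k^tY_r^tx)^2 .
\]
A \emph{run} of length $R$ in $X$ is a sequence $y_1,\ldots,y_R$ of columns with distinct indices such that
\begin{equation}\label{run}
Q_r(y_{r+1})\le\frac1{p-r}\sum_{x\in\V_r}Q_r(x),\qquad 1\le r<R,
\end{equation}
where $\V_r$ is the family of the $p-r$ columns not yet chosen. The \emph{greedy run} starts from $x_1$ and takes for $y_{r+1}$ the first minimizer of $Q_r$ in $\V_r$.

The possible outputs of the algorithm of \cite{CD} are the runs for $w(k,r)\propto(u(0,r)-u(k,r))^{-1}$. There, $u$ is nonnegative and subject to Hypothesis (H):
\[
u(k,r)\le u(k+1,r+1)\quad(0\le k\le r),\qquad u(k,r)\le u(1,r)<u(0,r)\quad(1\le k\le r).
\]
These weights are exactly those with $w(k,r)\le w(1,r)$ for all $k,r$. Indeed, given such weights, one may take $u(0,r)=\sum_{j\le r}\max_kw(k,j)^{-1}$ and $u(k,r)=u(0,r)-w(k,r)^{-1}$. Our lower bounds hold without (H), and the weights may depend on $n$, $R$ and $\e$.

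The first result answers the question of \cite{CD}.

\begin{theo}\label{dep}
Let $c>\pi/2$ and $n\ge n_0(c)$. For any weights, there is a tight frame of $\R^n$ containing a run of length at most $cn/\log n$ whose columns are linearly dependent.
\end{theo}

Choosing the best column at each step does not remove the logarithm, even for square matrices of bounded norm.

\begin{theo}\label{greedy}
Let $\e\in(0,1)$ and $n\ge n_0(\e)$. For any weights, there is $X\in\R^{n\times n}$ with unit columns and $\|X\|\le4$ whose greedy run satisfies $\lb_{r,r}\le1-\e$ for some
\[
r\le 10^4\,\frac{\e^2}{1-\e}\,\frac n{\log n}.
\]
This remains true if $v_1,\ldots,v_r$ is any orthonormal basis of $\R^r$ determined by $Y_r$.
\end{theo}

Thus the loss occurs for every positive definite form in $Y_r^tx$ which is determined by $Y_r$ and whose spectrum is prescribed in advance.

We next give the exact constants. Let $E^+(w)$ and $E^-(w)$ be the suprema of $\lb_{1,R}-1$ and of $1-\lb_{R,R}$ over all runs of length $R$ in all matrices of $\M_n$.

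\begin{theo}\label{sharp}
If $R\to\infty$ and $R\log R/n\to0$, then
\[
\inf_wE^+(w)\sim\inf_wE^-(w)\sim\sqrt{\frac{2R\log R}n},\qquad
\inf_w\max\{E^+(w),E^-(w)\}\sim2\sqrt{\frac{R\log R}n}.
\]
The first infimum is asymptotically attained by $u(k,r)=\sqrt{r-k}$, and the last one by another function satisfying {\rm(H)}.
\end{theo}

The function $\sqrt{r-k}$ is the second example of \cite{CD}. For the largest eigenvalue, it is therefore already optimal in this regime.

Finally, the bounds which can be guaranteed on all eigenvalues simultaneously are described by one inequality, similar to Kraft's inequality for prefix codes.

\begin{theo}\label{profile}
Let $\delta=\sqrt{R/n}$ and $t_1\ge\cdots\ge t_R\ge1$, with $t_1\delta\le1/32$. Put
\[
S=\sum_{k=1}^R\frac1{k\,t_k^2}.
\]
\begin{enumerate}
\item[(i)] Suppose that, for some weights, every run of length $R$ in $\M_n$ satisfies $\lb_{k,R}\le1+t_k\delta$ for all $k$. Then $S\le27$. The same holds for the bounds $\lb_{R-k+1,R}\ge1-t_k\delta$.
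\item[(ii)] If $S\le1$, there is $u$ satisfying {\rm(H)} for which every run of length $R$ in $\M_n$ satisfies
\[
1-32\,t_{R-k+1}\,\delta\ \le\ \lb_{k,R}\ \le\ 1+32\,t_k\,\delta,\qquad1\le k\le R.
\]
\end{enumerate}
\end{theo}

Our two-sided guarantees use weights symmetric under $k\mapsto r-k+1$. Section \ref{ex} shows that the lower estimate of \cite[Theorem 1.5]{CD} can fail for runs of the unsymmetrized algorithm.

\section{Proof of Theorem \ref{dep}}

\subsection{Suitable choice of the frame}
We build the run first and the matrix afterwards. Given unit vectors $y_1,y_2,\ldots$ of $\R^n$, call step $r$ \emph{cheap} if
\begin{equation}\label{cheap}
\lb_{1,r}\le2\qquad\text{and}\qquad Q_r(y_{r+1})\le\frac1{n+1}\sum_{k=1}^rw(k,r)\lb_{k,r}.
\end{equation}

\begin{lemm}\label{frame}
If $R\le n$ and all steps $r<R$ are cheap, then $y_1,\ldots,y_R$ is a run in a tight frame of $\R^n$ with $p=2n(n+1)$ columns.
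\end{lemm}

\begin{proof}
Let $X$ consist of $2n+2$ orthonormal bases, the $r$-th of which contains $y_r$ for $r\le R$. Then $XX^t=(2n+2)I$, so
\[
\sum_{x\in\V_r}(v_k^tY_r^tx)^2=(2n+2)\lb_{k,r}-\lb_{k,r}^2\ge2n\lb_{k,r}.
\]
Since $p-r\le2n(n+1)$, \eqref{cheap} implies \eqref{run}.
\end{proof}

\begin{lemm}\label{move}
Let $r<n$ and $\lb_{k,r}=1+a$. Assume that $0\le a\le a'\le1$ or $-1\le a'\le a\le0$. There is a unit vector $y_{r+1}\in\R^n$ such that
\[
Q_r(y_{r+1})=w(k,r)\,a'(a'-a),
\]
and such that the spectrum of $Y_{r+1}^tY_{r+1}$ is that of $Y_r^tY_r$ with one copy of $1+a$ replaced by the two values $1+a'$ and $1+a-a'$.
\end{lemm}

\begin{proof}
Put $\beta=\sqrt{a'(a'-a)}$ and border $Y_r^tY_r$ with the vector $\beta v_k$ and the diagonal entry $1$. The $v_j$ with $j\ne k$ remain eigenvectors. On their orthogonal complement, the bordered matrix acts as $\left(\begin{smallmatrix}1+a&\beta\\ \beta&1\end{smallmatrix}\right)$, with eigenvalues $1+a'\ge0$ and $1+a-a'\ge0$. It is thus positive semidefinite of order at most $n$, hence the Gram matrix of $r+1$ unit vectors of $\R^n$. An orthogonal map sends the first $r$ of them to $y_1,\ldots,y_r$.
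\end{proof}

We say that this step \emph{moves} $\lb_{k,r}$ to $1+a'$.

\subsection{Suitable choice of the rank}
Put $R=\lfloor cn/\log n\rfloor$ and fix $\alpha\in(0,1)$ with $c\sqrt\alpha>\pi/(2\alpha)$. All asymptotic estimates below are uniform in the weights.

Suppose that $w(k,r)\le1/(n+1)$ for some $k\le r<R$. Take $y_1,\ldots,y_r$ orthonormal and move $\lb_{k,r}=1$ to $0$. All steps are cheap, and Lemma \ref{frame} finishes the proof. From now on, all the weights with $r<R$ exceed $1/(n+1)$.

Consider the sets of integers
\[
\mathcal I=\{K:\log n\le K\le n/\log^4n\},\qquad J=\{r:n/\log^4n<r\le R-2\}.
\]
We have $H:=\sum_{K\in\mathcal I}1/K\sim\log n$ and $|J|\sim cn/\log n$. For $K\in\mathcal I$ and $r\in J$, put
\[
T_{K,r}=\sum_{k\le r-K}w(k,r),\qquad z_{K,r}=\frac{w(r-K+1,r)}{2\sqrt{T_{K,r}}}.
\]
Call $(K,r)$ \emph{regular} if $T_{K,r}\ge\alpha T_{K-1,r}$, and set
\[
g_{K,r}=\frac1{(n+1)(Kz_{K,r}+\log^{-2}n)}\quad\text{if $(K,r)$ is regular},\qquad g_{K,r}=0\quad\text{otherwise}.
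\]

\begin{lemm}\label{rank}
There is $K\in\mathcal I$ with $\sum_{r\in J}g_{K,r}\ge c\sqrt\alpha-o(1)$.
\end{lemm}

\begin{proof}
Fix $r\in J$ and give $K\in\mathcal I$ the probability $1/(KH)$. Since $1/(n+1)<T_{K,r}\le1$, only $O(\log n)$ values of $K$ are not regular. Their total probability is $O(1/H)$. For the regular ones,
\[
z_{K,r}\le\alpha^{-1/2}\big(\sqrt{T_{K-1,r}}-\sqrt{T_{K,r}}\big),
\]
so these $z_{K,r}$ have sum at most $\alpha^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
\sum_{K\in\mathcal I}\frac{g_{K,r}}{KH}\ge\frac{1-o(1)}{(n+1)(\alpha^{-1/2}H^{-1}+\log^{-2}n)}=(\sqrt\alpha-o(1))\frac{\log n}n.
\]
It remains to sum over $r\in J$.
\end{proof}

\subsection{Driving the smallest eigenvalue to zero}
Fix $K$ as in Lemma \ref{rank}, and define
\[
f(x)=\sqrt{\frac{1-x}x},\qquad F(\mu)=\int_\mu^1f(\alpha x)\,dx .
\]
The function $f$ decreases and $\int_0^1f=\pi/2$. Hence $0\le F\le\pi/(2\alpha)$ on $[0,1]$.

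Start with $\min J$ orthonormal vectors. At step $r\in J$, move $\mu=\lb_{r-K+1,r}$ to the smallest $\mu'\in[\alpha\mu,\mu]$ such that
\begin{equation}\label{gain}
F(\mu')-F(\mu)\le Kg_{K,r}.
\end{equation}
By induction, at each step $0<\mu\le1$, the $K$ smallest eigenvalues lie in $[\alpha\mu,\mu]$, and the others lie in $[1,2]$.

These steps are cheap. Indeed, with $\nu=\alpha\mu$ and $T=T_{K,r}$,
\[
\sum_kw(k,r)\lb_{k,r}\ge\nu+(1-\nu)T\ge2\sqrt{\nu(1-\nu)T},
\]
while Lemma \ref{move} gives
\[
Q_r(y_{r+1})\le w(r-K+1,r)(1-\nu)(\mu-\mu')=2\sqrt{\nu(1-\nu)T}\cdot z_{K,r}f(\nu)(\mu-\mu').
\]
By \eqref{gain}, $z_{K,r}f(\nu)(\mu-\mu')\le z_{K,r}Kg_{K,r}\le1/(n+1)$, as required.

We now have $R-1$ vectors. Suppose that $\lb_{R-1,R-1}>(n+1)^{-2}$. A step with $\mu'=\alpha\mu$ multiplies the product of the $K$ smallest eigenvalues by $\alpha$, and no step increases this product. There are thus $O(K\log n)$ such steps, and they contribute $O(K\log^3n/n)=o(1)$ to $\sum_rg_{K,r}$. At every other step, \eqref{gain} is an equality, so the mean of $F$ over the $K$ smallest eigenvalues grows by $g_{K,r}$. Therefore
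\[
c\sqrt\alpha-o(1)\le\sum_{r\in J}g_{K,r}\le\frac\pi{2\alpha}+o(1),
\]
which is false for large $n$.

Hence $\lb_{R-1,R-1}\le(n+1)^{-2}$. Move this eigenvalue to $0$. This last step is cheap, because
\[
Q_{R-1}(y_R)\le(n+1)^{-2}\le\frac{w(1,R-1)\lb_{1,R-1}}{n+1}.
\]
Theorem \ref{dep} now follows from Lemma \ref{frame}.

\section{Proof of Theorem \ref{greedy}}

A column intended for a late step must now not beat the column intended for an earlier one. To arrange this, we let the minimization itself choose between random vectors and a continuous family of harmful vectors. In this section, $v_1,\ldots,v_r$ is any orthonormal basis determined by $Y_r$, and $n$ is large in terms of $\e$.

\subsection{Suitable choice of the columns}
Put
\[
R=\Big\lfloor10^4\frac{\e^2}{1-\e}\frac n{\log n}\Big\rfloor,\qquad L=\lceil\sqrt n\,\rceil,\qquad H=\sum_{L\le K\le n^{3/4}}\frac1K\sim\frac{\log n}4,
\]
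and let $J$ be the set of integers in $[R/2,R)$. For $r\in J$, let $w^*(1,r)\ge\cdots\ge w^*(r,r)$ be the rearranged weights, and put
\[
T_r=\sum_{k=1}^rw^*(\max\{k,L\},r).
\]
We have $\sum_{L\le K\le n^{3/4}}w^*(K,r)/T_r\le1$. So for some $K$ in this range, the mean of $w^*(K,r)/T_r$ over $J$ is at most $1/(KH)$. Fix this $K$. By Markov's inequality, at least $|J|/2\ge R/5$ steps $r\in J$ satisfy
\begin{equation}\label{good}
w^*(K,r)\le\frac{2T_r}{KH}.
\end{equation}
Put $\rho=20\e K/R$, which tends to $0$ as $n\to\infty$.

Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $\{\pm n^{-1/2}\}^n$. We construct unit vectors $y_r\in\R^n$ with labels $\theta_r\in\R^{2K}$. Either $y_r$ is one of the $\xi_j$ and $\theta_r=0$, or $y_r$ is \emph{planted} and $\|\theta_r\|_2=1$. Start from a fixed planted $y_1$ with a fixed label. Stop as soon as $r=R$ or $\lb_{r,r}\le1-\e$. Otherwise put $\Theta_r=[\theta_1\cdots\theta_r]$ and
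\[
q_r(\theta)=\rho^2\sum_{k=1}^rw(k,r)(v_k^t\Theta_r^t\theta)^2,\qquad m_r=\min_{\|\theta\|_2=1}q_r(\theta).
\]
If some unused $\xi_j$ has $Q_r(\xi_j)\le m_r$, let $y_{r+1}$ be the first minimizer of $Q_r$ among the unused $\xi_j$. If not, take a unit $\theta_{r+1}$ with $q_r(\theta_{r+1})=m_r$, and plant a unit vector $y_{r+1}$ such that
\begin{equation}\label{plant}
Y_r^ty_{r+1}=-\rho\,\Theta_r^t\theta_{r+1}.
\end{equation}
These last two choices are made by fixed rules depending only on $(Y_r,\Theta_r)$.

Let us check that $y_{r+1}$ exists. By \eqref{plant}, the vectors planted so far have the Gram matrix
\begin{equation}\label{gram}
(1+\rho)I-\rho\,\Theta^t\Theta,
\end{equation}
where $\Theta$ consists of the nonzero columns of $\Theta_r$. This matrix is positive semidefinite. Thus the right side $b$ of \eqref{plant} satisfies
\[
\|b\|_2^2\le\rho(1+\rho)<1-\e<\lb_{r,r}.
\]
So $Y_r(Y_r^tY_r)^{-1}b$ has norm less than $1$. As $r<n$, adding a vector orthogonal to $y_1,\ldots,y_r$ turns it into a unit solution of \eqref{plant}.

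\subsection{Controlling the random vectors}
We use two classical facts. First, $\|[\xi_1\cdots\xi_n]\|\le3$ with probability tending to $1$ \cite{YBK}. Second, by the Hanson--Wright inequality \cite{RV} and the bound $\|M\|_{HS}^2\le\|M\|\Tr M$, there is an absolute $c_0>0$ such that every nonzero $M\succeq0$ satisfies
\begin{equation}\label{hw}
\mathbb P\Big(\xi_j^tM\xi_j\le\frac{\Tr M}{2n}\Big)\le2\exp\Big(-c_0\frac{\Tr M}{\|M\|}\Big).
\end{equation}

\begin{lemm}\label{random}
With probability at least $1-2n^2e^{-c_0L}$, at each step $r\in J$ which is carried out, every unused $\xi_j$ satisfies $Q_r(\xi_j)>(1-\e)T_r/(2n)$.
\end{lemm}

\begin{proof}
Fix $j$ and $r\in J$, and perform the construction with $\xi_j$ removed. This second construction is independent of $\xi_j$. It coincides with the original one as long as the latter has not used $\xi_j$.

Condition on the second construction, and suppose that it carries out step $r$. Its potential is $x^tY_rWY_r^tx$, where $W=\sum_kw(k,r)v_kv_k^t$. Since $Y_r^tY_r\succeq(1-\e)I$,
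\[
\lb_k(Y_rWY_r^t)=\lb_k(W^{1/2}Y_r^tY_rW^{1/2})\ge(1-\e)w^*(k,r),\qquad k\le r.
\]
Lowering the eigenvalues gives $0\preceq M\preceq Y_rWY_r^t$ with nonzero eigenvalues $(1-\e)w^*(\max\{k,L\},r)$, $k\le r$. Then $\Tr M=(1-\e)T_r\ge L\|M\|$. Apply \eqref{hw} and take the union over $j$ and $r$.
\end{proof}

Fix an outcome for which both the conclusion of Lemma \ref{random} and the bound $\|[\xi_1\cdots\xi_n]\|\le3$ hold.

\subsection{Controlling the smallest eigenvalue}
Consider a step $r$ which is carried out and satisfies \eqref{good}. The $K$ terms of $q_r$ with the largest weights vanish on a subspace of $\R^{2K}$ of dimension at least $K$. Averaging over an orthonormal basis of this subspace, we find in it a unit $\theta$ with $\|\Theta_r^t\theta\|_2^2\le\|\Theta_r\|_{HS}^2/K\le R/K$. Hence
\[
m_r\le\rho^2w^*(K,r)\frac RK\le\frac{800\,\e^2T_r}{HR}<\frac{(1-\e)T_r}{2n},
\]
since $HR\sim2500\,\e^2n/(1-\e)$. By Lemma \ref{random}, $y_{r+1}$ is planted.

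Let $r_0\le R$ be the stopping time. If $r_0=R$, at least $R/5$ vectors are planted, so $\|\Theta_R\|^2\ge R/(10K)$. By \eqref{gram} and interlacing,
\[
\lb_{R,R}\le1+\rho-\frac{\rho R}{10K}=1+\rho-2\e\le1-\e.
\]
In all cases, therefore, $\lb_{r_0,r_0}\le1-\e$.

Let the columns of $X$ be $y_1,\ldots,y_{r_0}$, followed by $n-r_0$ unused vectors $\xi_j$. By \eqref{gram}, $\|X\|^2\le1+\rho+9\le16$. At a step $r<r_0$, each remaining column is either some $\xi_j$ unused at that time, or a planted $y_s$ with $s>r$. In the second case, the first $r$ coordinates of \eqref{plant} at step $s-1$ give $Y_r^ty_s=-\rho\Theta_r^t\theta_s$, so $Q_r(y_s)=q_r(\theta_s)\ge m_r$. Thus $y_{r+1}$ minimizes $Q_r$ in $\V_r$, and it has the smallest remaining index. The greedy run of $X$ begins with $y_1,\ldots,y_{r_0}$, which proves Theorem \ref{greedy}.

\section{Proof of Theorems \ref{sharp} and \ref{profile}}

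\subsection{Forcing the individual eigenvalues}
Let $R\le n$ and $\delta=\sqrt{R/n}$. For $1\le k<R/2$, put
\[
\bar w_k^+=\frac1R\sum_{r=2k}^{R-1}w(k,r),\qquad\bar w_k^-=\frac1R\sum_{r=2k}^{R-1}w(r-k+1,r).
\]
For fixed $r$, the ranks $k$ and $r-k+1$ with $2k\le r$ are all distinct. Hence
\begin{equation}\label{total}
\sum_{k<R/2}(\bar w_k^++\bar w_k^-)\le1.
\end{equation}

\begin{lemm}\label{force}
Let $1\le k<R/2$ and $t\ge0$, with $\kappa:=1-(t+1)\delta>0$. If every run of length $R$ in a tight frame of $\R^n$ satisfies $\lb_{k,R}\le1+t\delta$, then
\[
\bar w_k^++\frac1R\ge\frac{2\kappa\,(1-2k/R)^2}{k\,(t+2)^2}.
\]
If every such run satisfies $\lb_{R-k+1,R}\ge1-t\delta$, the same inequality holds for $\bar w_k^-$.
\end{lemm}

\begin{proof}
In the first case put $\sigma=1$ and $w_r=w(k,r)$. In the second put $\sigma=-1$ and $w_r=w(r-k+1,r)$. We start from $2k$ orthonormal vectors and make only cheap steps. We maintain the following form of the spectrum: $k$ eigenvalues are $1+\sigma a_i$ with $0\le a_i\le(t+1)\delta$, and the others lie between $1$ and $1-\sigma\delta$. In particular, all eigenvalues lie in $[\kappa,2]$.

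At step $r$, let $a=\min_ia_i$. Then $a\le t\delta$. Otherwise we could append orthogonal vectors up to length $R$, and Lemma \ref{frame} would contradict the assumption. Define $a'\ge a$ by
\[
a'(a'-a)=\beta_r^2:=\frac\kappa{n(w_r+1/R)}\le\delta^2,
\]
and move the eigenvalue $1+\sigma a$, whose weight is $w_r$, to $1+\sigma a'$. Since $a'-a\le\beta_r\le\delta$, the form of the spectrum is preserved. The step is cheap, because
\[
w_r\beta_r^2\le\frac{\kappa}{n(1+1/R)}\le\frac\kappa{n+1}.
\]

This step increases $\sum_i(a_i^2+\delta a_i)$ by $(a'-a)(a'+a+\delta)\ge2\beta_r^2$. Summing over $r$ and using the Cauchy--Schwarz inequality, we obtain
\[
k(t+2)^2\delta^2\ge2\sum_{r=2k}^{R-1}\beta_r^2\ge\frac{2\kappa}n\,\frac{(R-2k)^2}{R\bar w_k^\pm+1}.
\]
As $n\delta^2=R$, this is the claim.
\end{proof}

We deduce the lower bounds of Theorem \ref{sharp}. Let $t\delta$ be $E^+(w)$, $E^-(w)$ or their maximum. We may assume $t\le2\sqrt{\log R}$, so that $\kappa\to1$. Sum the inequality of Lemma \ref{force} over $k\le R/\log R$, on both sides of the spectrum in the case of the maximum. By \eqref{total}, uniformly in $w$,
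\[
(t+2)^2\ge(2-o(1))\log R\quad\text{for one side},\qquad(t+2)^2\ge(4-o(1))\log R\quad\text{for both}.
\]

For Theorem \ref{profile}(i), take $k\le R/4$ and $t=t_k$. Then $\kappa\ge15/16$ and $t_k+2\le3t_k$, so $\bar w_k^\pm+1/R\ge5/(96\,kt_k^2)$. By \eqref{total}, these $k$ contribute at most $\frac54\cdot\frac{96}5=24$ to $S$. The others contribute at most $\sum_{R/4<k\le R}1/k\le3$.

\subsection{Controlling the extreme eigenvalues}
We turn to the guarantees. If $X\in\M_n$, then $p-r\ge(n-r)\|X\|^2$ and $\sum_{x\in\V_r}(v_k^tY_r^tx)^2\le\|X\|^2\lb_{k,r}$. As in \cite[Lemma 2.1]{CD}, every run thus satisfies, for $r<n$,
\begin{equation}\label{avg}
Q_r(y_{r+1})\le\frac1{n-r}\sum_{k=1}^rw(k,r)\lb_{k,r}\le\frac{\lb_{1,r}}{n-r}.
\end{equation}

In the next two lemmas, $N\le R$, $B>0$, and $A_1,\ldots,A_N$ are symmetric matrices with
\[
A_1=(0),\qquad A_{r+1}=\begin{pmatrix}A_r&b_r\\ b_r^t&0\end{pmatrix}.
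\]
We write $b_{i,r}$ for the coordinates of $b_r$ in an orthonormal eigenbasis of $A_r$, ordered by decreasing eigenvalues. A run provides two such sequences, $\pm(Y_r^tY_r-I)$, the order of the $v_i$ being reversed for the minus sign.

Put $H_R=\sum_{i\le R}1/i$ and
\[
w_0(i,r)=\frac1{Z_r(\sqrt r-\sqrt{r-i})},\qquad Z_r=\sum_{i=1}^r\frac{\sqrt r+\sqrt{r-i}}i .
\]
Note that $Z_r\le2\sqrt r\,H_R$ for $r\le R$. The following lemma is the argument of \cite[Section 2.2]{CD}, with the constants kept.

\begin{lemm}\label{extreme}
If $\sum_iw_0(i,r)b_{i,r}^2\le B$ for all $r<N$, then $\lb_1(A_N)\le\sqrt{2BH_R(N-1)}$.
\end{lemm}

\begin{proof}
Put $\gamma=\sqrt{2BH_R}$ and assume that $\lb_1(A_j)\le\gamma\sqrt{j-1}$ for $j\le r$. By interlacing, $\lb_i(A_r)\le\lb_1(A_{r-i+1})\le\gamma\sqrt{r-i}$. Hence
\[
b_r^t(\gamma\sqrt r\,I-A_r)^{-1}b_r\le Z_rB/\gamma\le\gamma\sqrt r.
\]
Taking a Schur complement gives $\lb_1(A_{r+1})\le\gamma\sqrt r$.
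\end{proof}

Let $R<n$, $w_1(i,r)=w_0(r-i+1,r)$ and $w_2=(w_0+w_1)/2$. We claim that, for $\e>0$,
\begin{align}
E^+(w_0)\le\e\quad&\text{if}\quad2RH_R(1+\e)\le\e^2(n-R),\label{g0}\\
E^-(w_1)\le\e\quad&\text{if}\quad2RH_R\le\e^2(n-R),\label{g1}\\
E^\pm(w_2)\le\e\quad&\text{if}\quad4RH_R(1+\e)\le\e^2(n-R).\label{g2}
\end{align}
For \eqref{g0}, argue by induction on $N$. If $\lb_{1,r}\le1+\e$ for $r<N$, then \eqref{avg} allows $B=(1+\e)/(n-R)$ in Lemma \ref{extreme}. For \eqref{g2}, do the same for both signs, with $B$ doubled. For \eqref{g1}, note that $w_1(i,r)$ increases with $i$. Chebyshev's sum inequality gives $\sum_iw_1(i,r)\lb_{i,r}\le\frac1r\sum_i\lb_{i,r}=1$, so $B=1/(n-R)$ works for the minus sign.

The weights $w_0$ come from $u(k,r)=\sqrt{r-k}$. Since $w_0(i,r)\le w_0(1,r)/2$ for $i\ge2$, we have $w_2(i,r)\le w_2(1,r)$, so $w_2$ also comes from a function satisfying (H). As $H_R\sim\log R$, Theorem \ref{sharp} is proved.

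\subsection{Controlling all the eigenvalues at once}
Interlacing alone would give the $k$-th eigenvalue the same logarithm as the first. To avoid this, we follow the total excess of the spectrum over a moving threshold.

\begin{lemm}\label{kth}
Let $k\le N$. If $\sum_ib_{i,r}^2/\max\{i,k\}\le B$ for all $r<N$, then $\lb_k(A_N)\le4\sqrt{2BR}$.
\end{lemm}

\begin{proof}
Put $\gamma=\sqrt{2B/R}$ and $\tau=2R\gamma$, so that $\tau\gamma=4B$. With the convention $\lb_k(A_r)=-\infty$ for $r<k$, define
\[
s_1=\tau,\qquad s_{r+1}=\max\{s_r+\gamma,\lb_k(A_{r+1})\},\qquad\Phi_r(s)=ks+\sum_i(\lb_i(A_r)-s)_+ .
\]
For $2k<i\le r$, interlacing gives $\lb_i(A_r)\le\lb_k(A_{r-i+k})\le s_{r-i+k}\le s_r-i\gamma/2$.

Write $b_r=b'+b''$, where $b'$ carries the coordinates $i\le2k$ and $b''$ the others. Then
\[
A_{r+1}\preceq\Big(A_r+\frac{b_rb_r^t}\tau\Big)\oplus(\tau)\preceq\Big(A_r+\frac{2b'(b')^t}\tau+\frac{2b''(b'')^t}\tau\Big)\oplus(\tau).
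\]
In the eigenbasis of $A_r$, the last matrix is block diagonal. The block $(\tau)$ is at most $s_r$. So are the eigenvalues of the block $i>2k$, because
\[
\frac2\tau\sum_{i>2k}\frac{b_{i,r}^2}{s_r-\lb_i(A_r)}\le\frac{4B}{\tau\gamma}=1.
\]
The block $i\le2k$ has received a positive semidefinite term of trace $2\|b'\|_2^2/\tau\le4kB/\tau=k\gamma$. By monotonicity of the eigenvalues,
\[
\Phi_{r+1}(s_r)\le\Phi_r(s_r)+k\gamma.
\]

The function $\Phi_{r+1}$ has slope at most $k$, and it is nonincreasing to the left of $\lb_k(A_{r+1})$. Whichever term defines $s_{r+1}$, we get $\Phi_{r+1}(s_{r+1})\le\Phi_{r+1}(s_r)+k\gamma$. Since $\Phi_1(s_1)=k\tau$,
\[
k\lb_k(A_N)\le ks_N\le\Phi_N(s_N)\le k\tau+2kR\gamma=4k\sqrt{2BR}.\qedhere
\]
\end{proof}

We now prove Theorem \ref{profile}(ii). Put $t_j=t_R$ for $R<j\le2R$, and
\[
\omega_i=\sum_{j=i}^{2R}\frac1{j^2t_j^2},\qquad1\le i\le R.
\]
This sequence decreases, and $\sum_i\omega_i\le S+\log2\le2$. For $i,k\le R$ and $l=\max\{i,k\}$,
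\[
\omega_i\ge\omega_l\ge\frac1{t_l^2}\sum_{j=l}^{2l-1}\frac1{j(j+1)}\ge\frac1{2lt_k^2}.
\]
For $r<R$, take $w(i,r)$ proportional to $\max\{\omega_i,\omega_{r-i+1}\}$; for $r\ge R$, take equal weights. These weights are largest at $i=1$, so they come from a function satisfying (H). For $r<R$, the normalizing sum is at most $4$. If $\lb_{1,r}\le2$, then \eqref{avg} and $R\le n/2$ give, for both signs and every $k\le R$,
\[
\sum_i\frac{b_{i,r}^2}{\max\{i,k\}}\le8t_k^2\,Q_r(y_{r+1})\le\frac{32t_k^2}n.
\]
With this value of $B$, the bound of Lemma \ref{kth} is $32t_k\delta$. For $k=1$ it is at most $1$, so $\lb_{1,r}\le2$ holds for all $r\le R$ by induction. Applying the lemma with $N=R$, for each $k$ and both signs, completes the proof.

\section{Two examples and an open question}\label{ex}

Consider first weights which are nonincreasing in $k$. This covers the two choices $u(k,r)=(2r-k)/\sqrt r$ and $u(k,r)=\sqrt{r-k}$ of \cite{CD}. Let $n\ge6$. At each step $r$, use Lemma \ref{move} to lower $\lb_{r,r}$ by $\min\{\lb_{r,r},(r-1)/(n+1)\}$. The other eigenvalues stay in $[1,2]$. The step is cheap, because $(r-1)w(r,r)\le1-w(r,r)$. We obtain a run in a tight frame of $\R^n$ which is linearly dependent after at most $\lceil\sqrt{2n}\,\rceil+2$ columns. For equal weights, the same phenomenon can be read from the Steiner equiangular tight frames of \cite{FMT}.

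Applied to this run with either of the two choices, the lower estimate of \cite[Theorem 1.5]{CD} would give a smallest eigenvalue $1-o(1)$. That estimate therefore does not hold for all outputs of the algorithm. Its proof needs the denominators $u(0,r)-u(r-k+1,r)$ in place of $u(0,r)-u(k,r)$. The upper estimate is unaffected, and symmetrizing the weights restores a two-sided bound, as in \eqref{g2}.

Our second example concerns Theorem \ref{profile}, always under the condition $t_1\delta\le1/32$. The sequence $t_k=2\log(eR/k)$ has $S\le\pi^2/12<1$, as one sees by grouping the indices $k\in(Re^{-j-1},Re^{-j}]$. So for each fixed $\eta\in(0,1/2)$, suitable weights keep the eigenvalues of rank between $\eta R$ and $(1-\eta)R$ within $O_\eta(\sqrt{R/n})$ of $1$, with no logarithm. On the other hand, $t_k=A\sqrt{\log(eR/k)}$ with $A\ge1$ has $S\ge A^{-2}\log\log(eR)$. No weights guarantee these bounds unless $A^2\ge\frac1{27}\log\log(eR)$.

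Finally, let $R(n)$ be the largest $R\le n$ for which some weights make every run of length $R$ in $\M_n$ linearly independent. By \eqref{g1} and Theorem \ref{dep},
\[
\Big(\frac12-o(1)\Big)\frac n{\log n}\le R(n)\le\Big(\frac\pi2+o(1)\Big)\frac n{\log n}.
\]
We leave open whether $R(n)\log n/n$ converges, and to which limit.

\begin{thebibliography}{99}

\bibitem{A} Altschuler, J., Bhaskara, A., Fu, G., Mirrokni, V., Rostamizadeh, A. and Zadimoghaddam, M., Greedy column subset selection: new bounds and distributed algorithms. arXiv:1605.08795.

\bibitem{BT} Bourgain, J. and Tzafriri, L., Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J. Math. 57 (1987), 137--224.

\bibitem{CD} Chr\'etien, S. and Darses, S., An elementary method for the problem of column subset selection in a rectangular matrix. arXiv:1509.00748.

\bibitem{CH} Chr\'etien, S. and Ho, Z.-W. O., Feature selection in weakly coherent matrices. arXiv:1804.01119.

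\bibitem{FMT} Fickus, M., Mixon, D. G. and Tremain, J. C., Steiner equiangular tight frames. Linear Algebra Appl. 436 (2012), 1014--1027.

\bibitem{HMS} Haddock, J., Murray, R. and Scott, M. T., Block column subset selection: understanding greedy volume pivoting. arXiv:2612.15880.

\bibitem{KO} Kozyrev, I. and Osinsky, A., Subset selection for matrices by volume sampling. arXiv:2610.08576.

\bibitem{MSS} Marcus, A. W., Spielman, D. A. and Srivastava, N., Interlacing families III: sharper restricted invertibility estimates. arXiv:1712.07766.

\bibitem{RV} Rudelson, M. and Vershynin, R., Hanson--Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18 (2013), no. 82, 1--9.

\bibitem{SS} Spielman, D. A. and Srivastava, N., An elementary proof of the restricted invertibility theorem. Israel J. Math. 190 (2012), 83--91.

\bibitem{V} Vershynin, R., John's decompositions: selecting a large part. Israel J. Math. 122 (2001), 253--277.

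\bibitem{YBK} Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R., On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. Probab. Theory Related Fields 78 (1988), 509--521.

\bibitem{Y} Youssef, P., A note on column subset selection. Int. Math. Res. Not. IMRN 2014, no. 23, 6431--6447.

\end{thebibliography}

\end{document}
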